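\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\bA{\mathbf{A}}
\def\bJ{\mathbf{J}}
\def\bB{\mathbf{B}}
\def\cN{\mathcal{N}}
\def\Remp{R_{\mathrm{emp}}}
\def\diag{\mathrm{diag}}

\begin{document}

\title{Reconstruction Makes Hypergraph Collaborative Networks\\ Overfit in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypergraph collaborative networks learn vertex and hyperedge embeddings together, and are regularized by asking the embeddings to reconstruct the hypergraph. For a single layer without this regularizer, Ng, Wu and Yip proved that stochastic gradient descent on $n$ samples has uniform stability $e^{O(\tau)}/n$, where $\tau$ is the learning rate times the number of iterations. We ask whether the exponential can be removed from the resulting generalization bound. Without reconstruction it can: under uniform sampling of vertices the expected gap is $O(\tau/n)$. With a fixed positive weight on a negative-sampling reconstruction error, it cannot. On every sufficiently large hypergraph of bounded degree, with one-hot features and any labels, the training error vanishes by time $O(\ln n)$ while the test error stays at its initial value. For regular hypergraphs without outlying singular values we find the exact exponent. The expected gap is $n^{-1+o(1)}e^{\Lambda\tau}$, with $\Lambda$ an explicit function of the second singular value, and the gap jumps from $0$ to $1$ at $\tau=(\ln n)/\Lambda$. Among large regular hypergraphs, Ramanujan hypergraphs overfit last.
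\end{abstract}

\section{Introduction}

Coauthorship, cocitation and group membership relate several objects at once, and such data are naturally stored as hypergraphs. Hypergraph neural networks \cite{feng} classify the vertices by aggregating features along hyperedges. The hypergraph collaborative network (HCoN) of Wu, Yan and Ng \cite{wyn} embeds the hyperedges as well as the vertices. Its objective includes, as a regularizer, the error made in reconstructing the hypergraph from these embeddings.

Ng, Wu and Yip \cite{nwy} analyzed one HCoN layer trained on the label loss alone. For $T$ steps of stochastic gradient descent (SGD) with learning rate $\eta$ on $n$ samples, they obtained uniform stability $\kappa/n$, and hence a bound on the generalization gap, with
$$
\kappa=e^{O(g_{\max}^2\tau)},\qquad \tau:=\eta T.
$$
Here $g_{\max}$ is determined by the feature norms and the largest singular value of the normalized incidence matrix. The bound does not depend on the size of the hypergraph, but it is vacuous beyond $\tau=O(\ln n)$. In view of their experiments, they describe its growth in $T$ as pessimistic.

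We show that whether it is pessimistic depends on the reconstruction error. Let $\lambda$ be the weight of this term. The term does not involve the training sample, and the stability proof of \cite{nwy} extends to it with a larger constant. Its effect on the actual gap is nevertheless exponential. For the $\tanh$ activation, the squared loss and uniformly sampled vertices, we prove the following.
\begin{enumerate}
\item If $\lambda=0$, the expected gap from a zero initialization is $O(g_{\max}^2\tau/n)$. A constant gap then needs $\tau$ of order $n$ (Proposition \ref{prop:upper}).
\item If $\lambda>0$ is fixed and the features are one-hot, the gap grows exponentially and tends to $1$ by time $O(\ln n)$. This holds on \emph{every} bounded-degree hypergraph whose size exceeds a suitable power of $n$, for \emph{every} labeling and every initialization of moderate norm (Theorem \ref{thm:all}).
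\item Suppose also that the initialization is zero and that the hypergraph is $d$-regular and $r$-uniform, with at least $n^{1+\varepsilon}$ vertices. If its second singular value $\rho$ is asymptotically attained on typical neighborhoods, then the exact exponent is
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)=\lambda\rho^3\sqrt{(1+d\rho^2)(1+r\rho^2)},
\end{equation}
and the gap has a cutoff at $\tau=(\ln n)/\Lambda(\rho)$ (Theorem \ref{thm:cutoff}).
\end{enumerate}
Thus, once reconstruction is included, no analysis can extend the logarithmic time horizon of \cite{nwy}. The reason is that the origin is a saddle point of the reconstruction error. Each label causes a perturbation of size about $1/n$ near its vertex, and the regularizer amplifies all $n$ perturbations at the same time.

Section 2 discusses earlier work and Section 3 sets up the model. The results are stated and proved in Section 4. Section 5 evaluates the exponent on two families of hypergraphs, and Section 6 lists open questions.

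\section{Related Work}

Bousquet and Elisseeff \cite{be} derived generalization bounds from uniform stability, and Hardt, Recht and Singer \cite{hrs} applied the method to SGD. Verma and Zhang \cite{vz} treated single-layer graph convolution networks. Their analysis was carried over to HCoNs in \cite{nwy} and to deep graph networks in \cite{ylfz}. Wang, Arce and Tong \cite{wat} gave PAC-Bayes bounds for hypergraph classification. All of these are upper bounds.

The closest lower bound is due to Zhang {\it et~al.} \cite{zhang}. They construct a nonconvex loss and two neighboring datasets for which the iterates of constant-step SGD separate exponentially. Such an example limits the stability method, but it does not by itself give a large generalization gap under i.i.d. sampling. Recent work \cite{nn,dew} determines how much uniform stability implies about the gap, with lower bounds attained by specially built algorithms. We bound the gap itself from below, for a fixed network and loss, with no choice of hypergraph or labels. To our knowledge, neither such a bound nor the exact exponent was known for graph or hypergraph networks.

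Convex graph regularizers are known to provide stability \cite{bmn,oberman}. The reconstruction error is nonconvex and has the opposite effect. Its dynamics resemble those of DeepWalk, which Harker and Bhaskara \cite{hb} analyzed on block models by linearizing at the origin. They have no labels and stop while the whole embedding is small, whereas we must follow $n$ separate regions until they saturate.

We use three classical ideas. Proving growth from a compactly supported subeigenvector is modeled on the hair-trigger effect for reaction--diffusion equations \cite{aw}. Conjugation by exponential weights is due to Combes and Thomas \cite{ct}. Counting closed walks in a covering tree is a standard route to Alon--Boppana bounds; see \cite{ls} for hypergraphs.

\section{Hypergraph Collaborative Networks}

\subsection{Hypergraphs}

Consider a hypergraph $(\mathcal V,\mathcal E)$ with $N$ vertices, $M$ hyperedges and incidence matrix $H\in\{0,1\}^{N\times M}$. The diagonal matrices $D_V$ and $D_E$ hold the vertex degrees and hyperedge sizes. We assume that these lie between $1$ and a constant $D\ge2$. The largest singular value of $\tilde H=D_V^{-1/2}HD_E^{-1/2}$ is $1$, and we denote the second largest by $\mu_2$. The hypergraph is \emph{$(d,r)$-regular} if all degrees equal $d\ge2$ and all sizes equal $r\ge2$.

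We call both vertices and hyperedges \emph{nodes}. The incidence graph on the nodes has adjacency matrix
$$
\bA=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},
$$
and $\cN(v,q)$ is its ball of radius $q$ around $v$. Let $\bJ$ be defined like $\bA$ with $H$ replaced by the all-ones matrix, and let $p=\sum_{v,e}H_{ve}/(NM)$. Then $pN,pM\le D$, so each row of $\bA+p\bJ$ sums to at most $2D$.

Inequalities between vectors or matrices are entrywise, $x^\pm=\max\{\pm x,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{The Network Model}

We use the two encoders of \cite{nwy}, with scalar outputs as in that paper. For feature matrices $X_V$ and $X_E$, they are $f=\tanh(Z_VQ)$ and $g=\tanh(Z_EP)$, where
$$
Z_V=\big(\tilde H\tilde H^\top X_V\;\;\;\tilde HD_E^{-1/2}X_E\big),\qquad
Z_E=\big(\tilde H^\top\tilde HX_E\;\;\;\tilde H^\top D_V^{-1/2}X_V\big).
$$
Put $\theta=(Q,P)$, $Z=\diag(Z_V,Z_E)$ and $K=ZZ^\top$. The vectors $x=Z\theta$ and $h=\tanh x=(f,g)$ are indexed by nodes, and $z_v^\top$ is row $v$ of $Z$. The constant $g_{\max}$ of \cite{nwy} satisfies
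$$
\|Z\|^2\le\|X_V\|^2+\|X_E\|^2=g_{\max}^2 .
$$

\subsection{The Loss Function and the Reconstruction Error}

Labels are $y=\pm1$ and the loss is $\ell(\hat y,y)=(\hat y-y)^2$. This loss and $\tanh$ satisfy the assumptions of \cite{nwy}. The reconstruction error is
$$
\Omega=2\sum_{v,e}\Big[H_{ve}\ln\big(1+e^{-f_vg_e}\big)+p\ln\big(1+e^{f_vg_e}\big)\Big].
$$
Up to the factor $2$, this is the cross-entropy of an inner-product decoder \cite{kw}, with one uniform negative sample per incidence \cite{mikolov} taken in expectation. This weighting is our choice, and we do not claim that it matches the implementation in \cite{wyn}. It makes the smoothness of $\Omega$ independent of $N$ and $M$, as a size-independent stability bound requires.

Let $F(x)=-\nabla_x\Omega$ and $\omega_{ab}=\tanh(h_ah_b/2)$. Differentiation gives
\begin{equation}\label{eq:F}
F(x)_a=(1-h_a^2)\sum_b\big[\bA_{ab}(1-\omega_{ab})-p\bJ_{ab}(1+\omega_{ab})\big]h_b .
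\end{equation}
With the convention $0/0=1$, we have
$$
0<(1-h_a^2)(1\pm\omega_{ab})\le1-h_a^2+|h_ah_b|/2\le1+h_b^2/16\le x_b/h_b,
$$
because $x_b/h_b\ge1+h_b^2/3$. Hence
\begin{equation}\label{eq:Flin}
F(x)=\bA(x)x-p\bJ(x)x,\qquad 0\le\bA(x)\le\bA,\quad0\le\bJ(x)\le\bJ,
\end{equation}
where $\bA(x)_{ab}=\bA_{ab}(1-h_a^2)(1-\omega_{ab})h_b/x_b$ and $\bJ(x)$ is analogous. In particular, $\|F(x)\|\le2D\|x\|$. For adjacent nodes $a,b$ we also have
\begin{align}
\bA(x)_{ab}&\ge(1-\delta^2)(1-\delta^2/2)(1-\delta^2/3)\ge1-\delta&&\text{if }|x_a|,|x_b|\le\delta\le\tfrac12,\label{eq:small}\\
\bA(x)_{ab}\,x_b&\ge\tfrac12(1-h_a^2)h_b&&\text{if }x_b\ge0.\label{eq:push}
\end{align}

\subsection{The SGD Algorithm}

The training set $\mathcal S=\{(v_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal V\times\{\pm1\}$. The indices $A=(i_0,\dots,i_{T-1})$ are independent and uniform on $\{1,\dots,n\}$. Starting from a fixed $\theta_0$, iteration $t$ takes a gradient step on $\ell(f_{v_{i_t}},y_{i_t})+\lambda\Omega$:
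\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t+\eta\lambda Z^\top F(x_t)+\eta c_ty_{i_t}z_{v_{i_t}} .
\end{equation}
Here $c_t=2(1-yf_v)(1-f_v^2)$, evaluated at the current sample and iterate. We have $0\le c_t\le3$, and $c_t\ge1/2$ if $|x_t(v_{i_t})|\le1/2$. The case $\lambda=0$ is the algorithm of \cite{nwy}.

Let $n_v$ be the number of samples at vertex $v$, and $T_v$ the number of iterations that use $v$. Let $\theta^\ell_t$ be the sum of the last term of \eqref{eq:sgd} over the first $t$ iterations. Then
\begin{equation}\label{eq:sstar}
\|\theta^\ell_t\|\le s_*:=3g_{\max}\eta\Big(\sum_vT_v^2\Big)^{1/2}.
\end{equation}

The test error $R$ and training error $\Remp$ are the averages of $\ell$ at $\theta_T$ over $\mathcal D$ and $\mathcal S$. The \emph{generalization gap} is $G=\E_A[R-\Remp]$. Write $\chi_i=y_i\tanh x_T(v_i)$. The loss on sample $i$ is $1-\chi_i(2-\chi_i)$, so
\begin{equation}\label{eq:gaplower}
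R-\Remp\ge\frac1n\sum_i(\chi_i^+-3\chi_i^-)-|R-1|.
\end{equation}
If the vertex marginal of $\mathcal D$ is uniform, then $|\ell(f_v,y)-1|\le3|x(v)|$ gives
\begin{equation}\label{eq:gapupper}
|R-1|\le\frac3N\sum_v|x_T(v)|\le\frac{3\|x_T\|}{\sqrt N},\qquad
|\Remp-1|\le\frac{3\|x_T\|}{n}\Big(\sum_vn_v^2\Big)^{1/2}.
\end{equation}

\subsection{One-Hot Features and the Amplification Rate}\label{sec:onehot}

Except in Section \ref{sec:upper}, we work in the following regime. The constants $D$, $\lambda>0$ and $\alpha>0$ are fixed and $n\to\infty$. The hypergraph, $\mathcal D$, $\theta_0$, $\eta$ and $T$ may depend on $n$. The vertex marginal of $\mathcal D$ is uniform, the labels are arbitrary, and
\begin{equation}\label{eq:regime}
X_V=I_N,\qquad X_E=I_M,\qquad\eta\le1/n,\qquad\tau=(\alpha+o(1))\ln n .
\end{equation}
These features have unit columns, as recommended in \cite{nwy}, and $g_{\max}=\sqrt2$. The letters $C,c$ denote positive constants that depend only on $D$, $\lambda$ and any parameters shown as subscripts.

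Each coordinate of $\theta$ now belongs to a node, with two coordinates per node, so we can speak of the coordinates in a ball. The matrices $Z$, $K$ and $L:=\lambda Z^\top\bA Z$ are nonnegative, and their row and column sums are at most $C$. Their entries vanish beyond distance $2$, $4$ and $5$, respectively. Moreover $K_{aa}\ge D^{-2}$, since the diagonal entries of $\tilde H\tilde H^\top$ and $\tilde H^\top\tilde H$ are at least $1/D$. By \eqref{eq:Flin}, with $m_t:=\lambda pZ^\top\bJ(x_t)x_t$,
\begin{equation}\label{eq:dyn}
\theta_{t+1}=(I+\eta L_t)\theta_t-\eta m_t+\eta c_ty_{i_t}z_{v_{i_t}},\qquad
0\le L_t\le L,\qquad\|m_t\|_\infty\le\frac CN\|\theta_t\|_1 .
\end{equation}
Fix a sample $i$, and let $\nu_t=(y_i\theta_t)^-$ be the part of $\theta_t$ that opposes its label. Then \eqref{eq:dyn} gives a linear inequality that is valid however large $\theta_t$ is:
\begin{equation}\label{eq:neg}
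\nu_{t+1}\le(I+\eta L)\nu_t+\eta|m_t|+3\eta z_{v_{i_t}}1\{i_t\ne i\}.
\end{equation}

A vertex $v$ is \emph{$(\Lambda,q)$-amplifying} if some vector $\xi$ supported on the nodes of $\cN(v,q)$ satisfies
$$
0\le\xi\le q,\qquad\xi_v=1,\qquad\lambda\bA K\xi\ge\Lambda\xi .
$$
A sequence of hypergraphs \emph{amplifies at rate} $\Lambda>0$ if, for each $\Lambda'<\Lambda$, there is a $q$ such that all but $o(N)$ vertices are $(\Lambda',q)$-amplifying. It has \emph{local spectral radius at least} $\rho>0$ if, for each $\rho'<\rho$, there is a $q$ such that the restriction of $\tilde H$ to $\cN(v,q)$ has norm at least $\rho'$ for all but $o(N)$ vertices $v$.

\begin{lemma}\label{lm:rate}
(a) Every sequence of hypergraphs amplifies at rate $\lambda/D^2$.

(b) A $(d,r)$-regular sequence with local spectral radius at least $\rho$ amplifies at the rate $\Lambda(\rho)$ of \eqref{eq:Lambda}.

(c) Every $(d,r)$-regular sequence has local spectral radius at least
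$$
\rho_{d,r}:=\big(\sqrt{d-1}+\sqrt{r-1}\big)/\sqrt{dr}.
$$
\end{lemma}

\begin{proof}
(a) Let $\xi$ be the indicator of $\{v,e\}$, where $e\ni v$. Then $\bA K\xi\ge D^{-2}\bA\xi\ge D^{-2}\xi$.

(b) The diagonal blocks of $K$ are $(\tilde H\tilde H^\top)^2+\tilde H\tilde H^\top/r$ and $(\tilde H^\top\tilde H)^2+\tilde H^\top\tilde H/d$. Put $k_V(\rho)=\rho^4+\rho^2/r$ and $k_E(\rho)=\rho^4+\rho^2/d$, so that
\begin{equation}\label{eq:kk}
\Lambda(\rho)=\lambda\sqrt{dr}\,\rho\sqrt{k_V(\rho)k_E(\rho)}.
\end{equation}
Suppose that $\tilde H$ has norm at least $\rho'>0$ on $\cN(v,q)$. Let $(\varphi,\psi)$ be the vertex and hyperedge parts of the Perron vector of this connected ball, extended by zero and scaled so that $\varphi_v=1$. Then $\tilde H\psi\ge\rho'\varphi$ and $\tilde H^\top\varphi\ge\rho'\psi$. With $k_V,k_E$ evaluated at $\rho'$, set $\xi=(\varphi,\sqrt{k_V/k_E}\,\psi)$. We get $K\xi\ge(k_V\varphi,\sqrt{k_Vk_E}\,\psi)$, and hence $\lambda\bA K\xi\ge\Lambda(\rho')\xi$. There are finitely many balls of radius $q$ up to isomorphism, so $\xi$ is bounded uniformly in $v$ and $n$. Enlarge $q$ to cover this bound, and use the continuity of $\Lambda(\cdot)$.

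(c) The universal cover of each component of the incidence graph is the $(d,r)$-biregular tree, whose spectral radius is $\sqrt{d-1}+\sqrt{r-1}$ \cite{mw}. The tree therefore has $(\sqrt{d-1}+\sqrt{r-1}-o(1))^{2q}$ closed walks of length $2q$ at a given node, as $q\to\infty$. They project to distinct closed walks at $v$ inside $\cN(v,q)$. The number of such walks is at most the $2q$-th power of the norm of $\bA$ on this ball.
\end{proof}

\section{Main Results}

We begin with upper bounds. For the lower bounds, Lemma \ref{lm:growth} shows that a label is amplified as long as little of the opposite sign reaches its neighborhood. Lemmas \ref{lm:large} and \ref{lm:regular} verify this condition in two settings, which gives Theorems \ref{thm:all} and \ref{thm:cutoff}.

\subsection{Uniform Stability}\label{sec:upper}

Part (a) below is the argument of \cite{nwy} with one more term.

\begin{proposition}[Upper Bounds]\label{prop:upper}
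Let the features and $\lambda\ge0$ be arbitrary.

(a) Replacing one training sample changes $\E_A[\ell(f_v,y)]$ at $\theta_T$, for any $(v,y)$, by at most
$$
\frac3n\exp\big((6+10\lambda D)g_{\max}^2\tau\big).
$$

(b) If the vertex marginal is uniform, $\theta_0=0$ and $N,T\ge n$, then
$$
\E|G|\le\frac{40g_{\max}^2\tau}{n}\exp\big(2\lambda Dg_{\max}^2\tau\big).
$$
\end{proposition}

\begin{proof}
(a) The second partial derivatives of $2\ln(1+e^{\pm h_ah_b})$ in $x_a,x_b$ are at most $5/2$ in absolute value. Thus the absolute row sums of $\nabla_x^2\Omega$ are at most $10D$. The first two derivatives of $u\mapsto(\tanh u-y)^2$ are bounded by $3$ and $6$. Let $C_*=(6+10\lambda D)g_{\max}^2$. Two runs on neighboring training sets with the same $A$ satisfy
$$
\E_A\|\theta_{t+1}-\theta'_{t+1}\|\le(1+\eta C_*)\E_A\|\theta_t-\theta_t'\|+6\eta g_{\max}/n .
$$
Hence $\E_A\|\theta_T-\theta'_T\|\le6g_{\max}e^{C_*\tau}/(nC_*)$. The loss is $3g_{\max}$-Lipschitz in $\theta$, and $18g_{\max}^2\le3C_*$.

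(b) By \eqref{eq:sgd} and \eqref{eq:sstar}, $\|\theta_t\|\le s_*+2\lambda Dg_{\max}^2\eta\sum_{s<t}\|\theta_s\|$. Therefore $\|x_T\|\le g_{\max}s_*\exp(2\lambda Dg_{\max}^2\tau)$. Counting pairs at the same vertex gives
$$
\E\sum_vT_v^2\le T+T^2\Big(\frac1n+\frac1N\Big)\le\frac{3T^2}n,\qquad\E\sum_vn_v^2\le n+\frac{n^2}N\le2n .
$$
Now apply \eqref{eq:gapupper} and the Cauchy--Schwarz inequality. The resulting constant is $3\sqrt{27}(1+\sqrt2)<40$.
\end{proof}

In (b), the label loss has disappeared from the exponent. The rest of this section shows that the reconstruction error must remain there.

\subsection{Growth at a Single Vertex}

Fix $\Lambda,\beta>0$ and put $\Delta_t=n^{-1-\beta}e^{\Lambda\eta t}$. We call sample $i$ \emph{$(\beta,q)$-shielded} if no other sample lies in $\cN(v_i,q)$ and if, for all $t\le T$,
$$
\|m_t\|_\infty\le\Delta_t\qquad\text{and}\qquad y_i\theta_t(j)\ge-\Delta_t\quad\text{for all coordinates $j$ in }\cN(v_i,q).
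$$

\begin{lemma}\label{lm:growth}
Suppose that the hypergraphs amplify at rate $\Lambda$ and that $\alpha\Lambda<1+\beta$. Suppose that, for each fixed $q$, sample $1$ is $(\beta,q)$-shielded with probability $1-o(1)$. Then
$$
\E\chi_1^+\ge n^{\alpha\Lambda-1-o(1)}\quad\text{if }\alpha\Lambda\le1,\qquad\qquad\E\Remp\to0\quad\text{if }\alpha\Lambda>1 .
$$
\end{lemma}

\begin{proof}
Fix $0<\zeta<\min\{\beta,1\}$. Choose $0<\Lambda'<\Lambda$ and $0<\delta\le1/2$ so that $\Lambda''=(1-\delta)\Lambda'$ satisfies $\alpha(\Lambda-\Lambda'')<\zeta$. Let $q$ correspond to $\Lambda'$ in the definition of the amplification rate. Put $v=v_1$ and $t_0=\lceil\sqrt{\ln n}/\eta\rceil$.

With probability $1-o(1)$, the vertex $v$ is $(\Lambda',q)$-amplifying, sample $1$ is $(\beta,q+12)$-shielded, and it is drawn at least $1/(\eta n)$ times in the first $t_0$ iterations. The last claim follows from Chebyshev's inequality, since the count is binomial with mean at least $\sqrt{\ln n}/(\eta n)\ge\sqrt{\ln n}$. We show that on this event, for large $n$,
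\begin{equation}\label{eq:target}
y_1x_T(v)\ge\min\{1/\zeta,\;n^{\alpha\Lambda-1-\zeta}\}.
\end{equation}
Both conclusions follow, because $\zeta$ is arbitrary, the loss is bounded, and the samples are exchangeable.

The update is invariant under changing the signs of $\theta$ and of all labels, so assume $y_1=1$. Let $W=\cN(v,q+5)$. Shielding gives $x_t\ge-C\Delta_t$ on $\cN(v,q+10)$. Multiplying \eqref{eq:sgd} by $Z$, we obtain for $a\in W$
\begin{equation}\label{eq:incr}
x_{t+1}(a)-x_t(a)\ge\eta\lambda\big(K\bA(x_t)x_t^+\big)_a+\eta c_tK_{av}1\{i_t=1\}-C\eta\Delta_t .
\end{equation}
Put
$$
u=\min\{\delta,n^{\alpha\Lambda-1-\zeta}\},\qquad\bar\Delta=C(1+\tau)\Delta_T=n^{\alpha\Lambda-1-\beta+o(1)}=o(u).
$$
The first two terms on the right of \eqref{eq:incr} are nonnegative. So for $a\in W$, the value $x_t(a)$ is at least $-\bar\Delta$ and never falls more than $\bar\Delta$ below an earlier value.

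First, we claim that $x_t(a)\ge u$ for some $a\in W$ and some $t\le T-t_0$. Otherwise $|x_t|\le u\le\delta$ on $W$ up to that time. Let $\xi$ be the amplifying vector of $v$ and let $\Xi_t=\langle\xi,x_t\rangle$. Only nodes of $W$ enter $\xi^\top K\bA(x_t)x_t^+$, so \eqref{eq:small} gives
$$
\lambda\xi^\top K\bA(x_t)x_t^+\ge(1-\delta)\langle\lambda\bA K\xi,x_t^+\rangle\ge\Lambda''\,\Xi_t .
$$
By \eqref{eq:incr},
$$
\Xi_{t+1}\ge(1+\eta\Lambda'')\Xi_t+\frac{\eta}{2D^2}1\{i_t=1\}-C_q\eta\Delta_t,\qquad\Xi_0\ge-C_q\Delta_0 .
$$
Since $\eta\tau\to0$, we have $(1+\eta\Lambda'')^t=(1+o(1))e^{\Lambda''\eta t}$ uniformly in $t\le T$. At $t=T-t_0\ge t_0$ this yields
$$
(1+\eta\Lambda'')^{-t}\,\Xi_t\ge\frac{e^{-\Lambda''\eta t_0}}{2D^2n}-C_q(1+\tau)n^{-1-\beta}e^{(\Lambda-\Lambda'')\tau}=n^{-1-o(1)}.
$$
Thus $\Xi_t\ge n^{\alpha\Lambda''-1-o(1)}$. This contradicts $\Xi_t\le C_qu\le C_qn^{\alpha\Lambda-1-\zeta}$ and proves the claim.

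Second, we carry this value to $v$. Let $a,b\in W$ be adjacent, and suppose that $x_t(b)\ge u'$ for all $t\in[t_1,T]$, where $0<u'\le1$. Fix $\Theta\ge1$. As long as $x_t(a)\le\Theta$, inequalities \eqref{eq:push} and \eqref{eq:incr} show that $x_t(a)$ gains at least $c_\Theta\eta u'-C\eta\Delta_t$ per iteration. Once it exceeds $\Theta$, it stays above $\Theta-\bar\Delta$. Hence
\begin{equation}\label{eq:spread}
x_t(a)\ge\min\{\Theta,\;c_\Theta u'\eta(t-t_1)\}-2\bar\Delta\qquad(t_1\le t\le T).
\end{equation}
The node found in the first step stays above $u/2$ from time $T-t_0$ on. It is joined to a hyperedge $e\ni v$ by a path in $W$ of length at most $q+5$. Apply \eqref{eq:spread} along this path with $\Theta=1$, waiting $\lceil1/\eta\rceil$ iterations at each step. For large $n$ we get $x_t(e)\ge c_qu$ for all $t\ge T-t_0/2$. A last application, to $e$ and $v$ with $\Theta=2/\zeta$, gives
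$$
x_T(v)\ge\min\{2/\zeta,\;c_{q,\zeta}u\sqrt{\ln n}\}-2\bar\Delta,
$$
which implies \eqref{eq:target}.
\end{proof}

\subsection{Generalization Gap}

\begin{lemma}\label{lm:large}
For every $\beta>0$ there is a $k=k(\alpha,\beta,D,\lambda)$ with the following property. If $N\ge n^k$ and $\|\theta_0\|\le N^{1/4}$, then for each fixed $q$, sample $1$ is $(\beta,q)$-shielded with probability $1-o(1)$. Moreover, $\E|R-1|+\E\chi_1^-=O(n^{-2})$.
\end{lemma}

\begin{proof}
There are at most $CN$ coordinates. So $\|\theta_0\|_1\le CN^{3/4}$, and \eqref{eq:dyn} gives $\|\theta_{t+1}\|_1\le(1+C\eta)\|\theta_t\|_1+C\eta$. For all $t\le T$, it follows that
$$
\|\theta_t\|_1\le Ce^{C\tau}N^{3/4},\qquad\|m_t\|_\infty\le\bar m:=Ce^{C\tau}N^{-1/4}.
$$
By \eqref{eq:gapupper}, $|R-1|\le C\bar m$. Iterating \eqref{eq:neg} with $i=1$, we obtain
$$
\nu_t\le\bar\nu:=(I+\eta L)^T\Big(|\theta_0|+\tau\bar m\mathbf 1+3\eta\sum_{s:\,i_s\ne1}z_{v_{i_s}}\Big),\qquad\|\bar\nu\|_1\le Ce^{C\tau}N^{3/4},
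$$
where the exponent $T$ denotes a matrix power. The vector $\bar\nu$ is independent of $v_1$, and a given coordinate lies in $\cN(v_1,q)$ with probability at most $C_q/N$. Hence
$$
\E\sum_{j\text{ in }\cN(v_1,q)}\bar\nu(j)\le C_qe^{C\tau}N^{-1/4}.
$$
Choose $k>4(C\alpha+\beta+2)$, which does not depend on $q$. For large $n$, this expectation and $\bar m$ are at most $n^{-2-\beta}$. By Markov's inequality, with probability at least $1-1/n$ we have $\nu_t\le n^{-1-\beta}\le\Delta_t$ on the ball for all $t$. Another sample lies in the ball with probability at most $C_qn/N=o(1)$. Finally, $\chi_1^-\le\langle z_{v_1},\nu_T\rangle$, so the case $q=2$ bounds $\E\chi_1^-$.
\end{proof}

\begin{theorem}[Exponential Gap on Every Hypergraph]\label{thm:all}
In the regime \eqref{eq:regime}, suppose that the hypergraphs amplify at rate $\Lambda$. One may always take $\Lambda=\lambda/D^2$, and for $(d,r)$-regular hypergraphs one may take $\Lambda=\Lambda(\rho_{d,r})$. There is a $k=k(\alpha,\Lambda,D,\lambda)$ such that the following holds for any labels, whenever $N\ge n^k$ and $\|\theta_0\|\le N^{1/4}$.

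(a) If $\alpha\Lambda\le1$, then $\E G\ge n^{-1-o(1)}e^{\Lambda\tau}$.

(b) If $\alpha\Lambda>1$, then $\Remp\to0$, $R\to1$ and $G\to1$ in probability.
\end{theorem}

\begin{proof}
The admissible rates come from Lemma \ref{lm:rate}. Apply Lemmas \ref{lm:large} and \ref{lm:growth} with $\beta=\alpha\Lambda$. Since the loss is bounded, (b) follows. For (a), \eqref{eq:gaplower} and exchangeability give $\E G\ge\E\chi_1^+-O(n^{-2})\ge n^{\alpha\Lambda-1-o(1)}$.
\end{proof}

The condition on $\theta_0$ allows entries of the customary size $O(N^{-1/2})$. Thus the result does not depend on starting exactly at the saddle point.

\subsection{The Cutoff on Regular Hypergraphs}

We now find the exact exponent and lower the size of the hypergraph to almost $n$. Fix $\varepsilon,\rho\in(0,1]$ and put $\Lambda=\Lambda(\rho)$. In this subsection the hypergraphs are $(d,r)$-regular, and
\begin{equation}\label{eq:regular}
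\theta_0=0,\qquad N\ge n^{1+\varepsilon},\qquad\mu_2\le\rho+o(1).
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of the indicators of $\mathcal V$ and $\mathcal E$, and let $\bB=\bA-p\bJ$. By regularity, $\Pi$ commutes with $K$, $\Pi\bB=\bB\Pi=0$, and $\|\bB\|=\sqrt{dr}\,\mu_2$. By the formula for $K$ in Lemma \ref{lm:rate}, the two diagonal blocks of $(I-\Pi)Z$ have norms $\sqrt{k_V(\mu_2)}$ and $\sqrt{k_E(\mu_2)}$. Hence, by \eqref{eq:kk},
\begin{equation}\label{eq:ZBZ}
\lambda\|Z^\top\bB Z\|\le\Lambda(\mu_2)\le\Lambda+o(1).
\end{equation}

\begin{lemma}\label{lm:norm}
If $\alpha\Lambda<1+\varepsilon/2$, there is an event $\mathcal F$ of probability $1-O(n^{-2})$ on which $\max_vn_v\le\ln^2n$ and
$$
\|\theta_t\|\le n^{-1/2+o(1)}e^{\Lambda\eta t}\qquad\text{for all }t\le T .
$$
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the event that $\max_vn_v\le\ln^2n$ and that no index is drawn more than $(T/n)\ln n$ times. Some $n_v$ reaches $j$ with probability at most $N\binom njN^{-j}\le n/j!$. Since $T/n\ge\tau$, the Chernoff bound shows that the second condition fails with probability at most $n2^{-\tau\ln n}$. So $\mathcal F$ has the stated probability. On $\mathcal F$ we have $\sum_vT_v^2\le T^2(\ln n)^3/n$, and thus $s_*\le n^{-1/2+o(1)}$.

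By \eqref{eq:F}, $F(x)_a=(1-h_a^2)\big((\bB h)_a-w_a\big)$, where $w_a=\sum_b(\bA+p\bJ)_{ab}\omega_{ab}h_b$ satisfies $x_aw_a\ge0$. Dropping $w$ and using $|h|\le|x|$ gives
$$
\langle x,F(x)\rangle\le2\sqrt{dr}\,\mu_2\|x_{\mathcal V}\|\|x_{\mathcal E}\|.
$$
Here $\|x_{\mathcal V}\|\le\sqrt{k_V(\mu_2)}\|Q\|+\|\Pi x\|$, and similarly for $x_{\mathcal E}$. As $2\|Q\|\|P\|\le\|\theta\|^2$, we obtain
\begin{equation}\label{eq:energy}
\lambda\langle\theta,Z^\top F(x)\rangle\le\Lambda(\mu_2)\|\theta\|^2+C\|\theta\|\|\Pi x\| .
\end{equation}
The same formula for $F$ gives $\|F(x)-\bB h\|_1\le C\|x\|^2$. Also $\Pi\bB=0$, and $\|\Pi w'\|\le C\|w'\|_1/\sqrt N$ for every vector $w'$. Applying $\Pi Z$ to \eqref{eq:sgd} therefore yields
\begin{equation}\label{eq:mean}
\|\Pi x_{t+1}\|\le\|\Pi x_t\|+C\eta(1+\|\theta_t\|^2)/\sqrt N .
\end{equation}

Fix $\zeta>0$ with $2\zeta<1+\varepsilon/2-\alpha\Lambda$, and put $B_t=n^{-1/2+\zeta}e^{\Lambda\eta t}$. Then $B_T\le n^{-\zeta}\sqrt N$ for large $n$. Since $\zeta$ can be arbitrarily small, it suffices to prove $\|\theta_t\|\le B_t$ on $\mathcal F$ for large $n$.

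Suppose that $\|\theta_s\|\le B_s$ for all $s<t$. For these $s$, \eqref{eq:mean} gives
$$
\|\Pi x_s\|+s_*+\eta B_s\le n^{-\zeta+o(1)}B_s .
$$
Let $\phi_s=\theta_s-\theta_s^\ell$. Then $\phi_0=0$, $\phi_{s+1}=\phi_s+\eta\lambda Z^\top F(x_s)$ and $\|\theta_s\|^2\le\|\phi_s\|^2+2s_*B_s$. Expanding the square and using \eqref{eq:energy},
\begin{align*}
\|\phi_{s+1}\|^2&\le\|\phi_s\|^2+2\eta\Lambda(\mu_2)\|\theta_s\|^2+C\eta B_s\big(\|\Pi x_s\|+s_*+\eta B_s\big)\\
&\le\big(1+2\eta\Lambda(\mu_2)\big)\|\phi_s\|^2+\eta\,n^{-\zeta+o(1)}B_s^2 .
\end{align*}
Since $\Lambda(\mu_2)\le\Lambda+o(1)$, summation gives $\|\phi_t\|^2\le n^{-\zeta+o(1)}B_t^2$, uniformly in $t\le T$. Hence $\|\theta_t\|\le\|\phi_t\|+s_*\le B_t$, which completes the induction.
\end{proof}

Divided among $n$ samples, this norm leaves about $e^{\Lambda\eta t}/n$ near each of them. That is as large as the signal from the sample itself. The next lemma gains a power of $n$, because the interference must first cross a ball of logarithmic radius.

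\begin{lemma}\label{lm:regular}
Let $\varepsilon'=\varepsilon/(10\ln D)$ and $\beta=\varepsilon'^2/480$. If $\alpha\Lambda<1+\beta$, then for each fixed $q$, sample $1$ is $(\beta,q)$-shielded with probability at least $1-n^{-\beta+o(1)}$.
\end{lemma}

\begin{proof}
Let $q_n=\lfloor\varepsilon'\ln n\rfloor$. For large $n$, a ball of radius $2q_n+10$ has at most $n^{\varepsilon/4}$ coordinates. Call a sample \emph{isolated} if no other sample lies within that distance. A given sample is isolated with probability at least $1-n^{-3\varepsilon/4}$.

Let $\|\theta\|_{(i)}$ be the Euclidean norm of the coordinates in $\cN(v_i,q_n+5)$. These balls are disjoint for isolated samples. On $\mathcal F$, Lemma \ref{lm:norm} and the Cauchy--Schwarz inequality give $\sum_{i\text{ isolated}}\|\theta_t\|_{(i)}\le n^{o(1)}e^{\Lambda\eta t}$. Thus all but $n^{1-\beta+o(1)}$ isolated samples satisfy
\begin{equation}\label{eq:share}
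\eta\sum_{t<T}e^{-\Lambda\eta t}\|\theta_t\|_{(i)}\le n^{-1+\beta}.
\end{equation}
By exchangeability, with probability at least $1-n^{-\beta+o(1)}$, the event $\mathcal F$ holds and sample $1$ is isolated and satisfies \eqref{eq:share}. We show that it is then shielded. By \eqref{eq:dyn},
\begin{equation}\label{eq:m}
\|m_t\|_\infty\le C\|\theta_t\|/\sqrt N\le n^{-1-\varepsilon/2+o(1)}e^{\Lambda\eta t}\le\Delta_t .
\end{equation}

Let $W$ be the set of coordinates in $\cN(v_1,q_n)$, and $L_W$ the corresponding principal submatrix of $L$. The entries of $L-\lambda Z^\top\bB Z=\lambda pZ^\top\bJ Z$ lie in $[0,C/N]$. So \eqref{eq:ZBZ} gives
$$
\|L_W\|\le\Lambda(\mu_2)+C|W|/N\le\Lambda+o(1).
$$
Put $\gamma=\varepsilon'/120$, so that $30\gamma^2=\beta$ and $\varepsilon'\gamma=4\beta$. Let
$$
\Gamma=\diag\big(e^{-\gamma\,\mathrm{dist}(j,v_1)}\big)_{j\in W},\qquad Y=\Gamma L_W\Gamma^{-1}.
$$
Since $L$ is symmetric, nonnegative and vanishes beyond distance $5$, we have $\|Y\|\le C$ and
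$$
0\le\tfrac12(Y+Y^\top)\le\cosh(5\gamma)L_W\le(1+14\gamma^2)L_W .
$$
The spectral norm is monotone on nonnegative matrices, and $\|I+\eta Y\|^2\le1+\eta\|Y+Y^\top\|+\eta^2\|Y\|^2$. Hence $\|I+\eta Y\|\le\exp\big(\eta\Lambda(1+15\gamma^2)\big)$ for large $n$.

Now restrict \eqref{eq:neg} to $W$. Its last term vanishes there, because sample $1$ is isolated. The contribution to $L\nu_t$ from coordinates outside $W$ has norm at most $C\|\theta_t\|_{(1)}$, and is supported at distance more than $q_n-5$ from $v_1$. So $U_t=\|\Gamma\nu_t|_W\|$ satisfies $U_0=0$ and
$$
U_{t+1}\le e^{\eta\Lambda(1+15\gamma^2)}U_t+C\eta n^{-4\beta}\|\theta_t\|_{(1)}+\eta n^{\varepsilon/8}\|m_t\|_\infty .
$$
As $\alpha\Lambda<2$, we have $e^{15\gamma^2\Lambda\tau}\le n^\beta$. Using \eqref{eq:share}, \eqref{eq:m} and $4\beta<3\varepsilon/8$, we conclude that
$$
U_t\le n^\beta e^{\Lambda\eta t}\big(Cn^{-1-3\beta}+n^{-1-3\varepsilon/8+o(1)}\big)\le Cn^{-\beta}\Delta_t .
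$$
For $j$ in $\cN(v_1,q)$ and large $n$, this gives $\nu_t(j)\le e^{\gamma q}U_t\le\Delta_t$.
\end{proof}

\begin{theorem}[Exact Exponent and Cutoff]\label{thm:cutoff}
Consider $(d,r)$-regular hypergraphs under \eqref{eq:regime} and \eqref{eq:regular}, with local spectral radius at least $\rho$. Let $\Lambda=\Lambda(\rho)$, and let $\beta>0$ be as in Lemma \ref{lm:regular}. The following holds for any labels.

(a) If $\alpha\Lambda\le1$, then both $\E G$ and $\E|G|$ equal $n^{-1+o(1)}e^{\Lambda\tau}$. In particular, $G\to0$ in probability if $\alpha\Lambda<1$.

(b) If $1<\alpha\Lambda<1+\beta$, then $\Remp\to0$, $R\to1$ and $G\to1$ in probability.

The upper bound in (a) holds without the assumption on the local spectral radius.
\end{theorem}

\begin{proof}
On $\mathcal F$, Lemma \ref{lm:norm} and \eqref{eq:gapupper} give
\begin{equation}\label{eq:risks}
|R-1|\le n^{\alpha\Lambda-1-\varepsilon/2+o(1)},\qquad|\Remp-1|\le n^{\alpha\Lambda-1+o(1)}.
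\end{equation}
The complement of $\mathcal F$ contributes $O(n^{-2})$ to all expectations. This proves the upper bound in (a), and also $R\to1$ in (b). By Lemmas \ref{lm:rate}(b) and \ref{lm:regular}, Lemma \ref{lm:growth} applies. It completes (b), and gives $\E\chi_1^+\ge n^{\alpha\Lambda-1-o(1)}$ in case (a).

It remains to bound the negative parts in \eqref{eq:gaplower}. A $(\beta,2)$-shielded sample has $\chi_i^-\le C\Delta_T=n^{\alpha\Lambda-1-\beta+o(1)}$. Let $\mathcal I$ be the set of the other samples. On $\mathcal F$, the Cauchy--Schwarz inequality gives
$$
\frac1n\sum_{i\in\mathcal I}\chi_i^-\le\frac{\sqrt{|\mathcal I|}\,\ln n}{n}\|x_T\|\le\sqrt{|\mathcal I|/n}\;n^{\alpha\Lambda-1+o(1)} .
$$
By Lemma \ref{lm:regular} and Jensen's inequality, $\E\sqrt{|\mathcal I|/n}\le n^{-\beta/2+o(1)}$. Together with \eqref{eq:risks}, this shows that the negative terms of \eqref{eq:gaplower} are smaller in expectation than $\E\chi_1^+$ by a power of $n$.
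\end{proof}

The assumptions on $N$ and $\eta$ are close to necessary for a constant gap. The sample space has $2N$ points, so every algorithm satisfies $\E|G|=O(\sqrt{N/n})$. Also, SGD draws a given sample with probability at most $T/n$, so its uniform stability is at most $4T/n$. Uniform stability bounds $\E G$ \cite{hrs}, and a constant expected gap at $\tau=O(\ln n)$ therefore forces $\eta=O(n^{-1}\ln n)$.

\section{Examples}

The constant $g_{\max}$ equals $\sqrt2$ for every hypergraph in \eqref{eq:regime}, so it does not distinguish the following two families.

\subsection{Cyclic Hypergraphs}

Let $\mathcal V=\mathbb Z/N\mathbb Z$, and let the hyperedges be the $N$ intervals of length $r$. Then $d=r=D$. All but $O_r(1)$ nodes of a large ball have all their neighbors inside it, so the average degree of the ball tends to $r$. The local spectral radius is therefore $1$, and Theorem \ref{thm:cutoff} applies with $\Lambda=\lambda(D+1)$.

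\begin{corollary}[Optimality of the Upper Bounds]
Fix $D\ge2$ and $\lambda>0$. The exponent in Proposition \ref{prop:upper}(b) cannot be divided by $4$. If $\lambda D\ge1$, the exponent in Proposition \ref{prop:upper}(a) cannot be divided by $32$. Both statements remain true if the bounds are multiplied by a polynomial in $\tau$.
\end{corollary}

\begin{proof}
With $g_{\max}^2=2$, the two exponents are $4\lambda D\tau$ and $(12+20\lambda D)\tau$. Either improvement would give $\E G\le n^{-1+o(1)}e^{\lambda D\tau}$ on cyclic hypergraphs. This contradicts Theorem \ref{thm:cutoff}(a).
\end{proof}

\subsection{Ramanujan and Random Hypergraphs}

If $\mu_2\le\rho_{d,r}+o(1)$, then Lemma \ref{lm:rate}(c) shows that Theorem \ref{thm:cutoff} applies with $\rho=\rho_{d,r}$. This covers Ramanujan hypergraphs \cite{ls}. By \cite[Theorem 4.3]{dz}, a uniformly random $(d,r)$-regular hypergraph with $d\ge r\ge3$ also satisfies $\mu_2\le\rho_{d,r}+o(1)$ with probability tending to one.

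These hypergraphs overfit at $\tau=(\ln n)/\Lambda(\rho_{d,r})$. By Theorem \ref{thm:all}, no $(d,r)$-regular sequence with $N\ge n^k$ overfits asymptotically later. For large $d=r$ their exponent is about $40\lambda d^{-3/2}$, compared with $\lambda(d+1)$ for the cyclic hypergraph of the same degrees.

\section{Conclusion}

Under uniform sampling, the exponential factor in the generalization bound of Ng, Wu and Yip can be removed for a layer trained on labels alone. It cannot be removed once the two encoders are coupled by reconstruction. With one-hot features and $\eta=1/n$, a constant gap needs at least order $n$ epochs in the first case and only order $\ln n$ epochs in the second. Normalizing the features and the incidence matrix does not prevent this. On regular hypergraphs without outlying singular values, the number of epochs is $(1+o(1))(\ln n)/\Lambda(\mu_2)$.

Three questions are left open. 1) Our lower bounds use one-hot features, scalar embeddings and the exact gradient of $\Omega$. Signed features or sampled negative pairs would need a replacement for \eqref{eq:neg}. 2) If $\mu_2$ exceeds the local spectral radius, as it can under strong community structure, our upper and lower exponents differ. 3) For $N$ close to $n$, we follow the training only slightly past the cutoff. The regions grown from different labels may later meet, and the test error should then depend on the labels.

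\end{document}
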